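\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Pro-rata rewards in streaming problems\\ without additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berganti\~{n}os and Moreno-Ternero characterize the pro-rata index for music streaming by additivity, pairwise homogeneity, and either total artist monotonicity or reciprocal artist monotonicity with anonymity on users. For three or more artists, we derive both characterizations from a single theorem in which every hypothesis is weaker. It has three independent axioms, all about revenue shares. An artist's share moves toward her share among newly arrived users; it does not fall when her audience improves; and a lone user's fee is divided in proportion to streams. Additivity, anonymity, symmetry and continuity are not assumed. Still with three or more artists, the proportionality axiom can be replaced by symmetry and null artist if each artist's share is monotone in her own total. Finally, we determine exactly the problems at which pairwise homogeneity and total artist monotonicity alone force pro-rata rewards.
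\end{abstract}

\newpage

\section{Introduction}

A subscriber to a music streaming platform pays one fee for a whole catalog. No price attaches to any particular artist, so the platform needs a method to divide the fees. The prevailing one is the \textbf{pro-rata} method, which pays the same amount for every stream. Its main competitor is the \textbf{user-centric} method, which divides each fee according to the streams of the person who paid it (e.g., Alaei et al., 2022). This paper asks how little one has to assume in order to be committed to pro-rata.

We work in the model of Berganti\~{n}os and Moreno-Ternero (2025). A matrix records how often each user played each artist, an \textbf{index} turns the matrix into a score for every artist, and revenue is paid in proportion to the scores. Berganti\~{n}os and Moreno-Ternero (2026b) study monotonicity in this model. Their Theorem 1, which is our starting point, singles out the pro-rata index by \textit{additivity} and \textit{pairwise homogeneity}, together with either (a) \textit{reciprocal artist monotonicity} and \textit{anonymity on users}, or (b) \textit{total artist monotonicity}.\footnote{Part (a) needs at least three artists, and its proof uses three. See Remark \ref{rem:two}.}

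Both parts rely heavily on additivity. Combined with pairwise homogeneity, it makes the index a weighted sum of streams, and only the weights remain to be found. Yet additivity is a cardinal restriction on scores that nobody is paid. Rescaling the scores differently in different problems can destroy it without changing any reward. We therefore place our axioms on revenue shares, and use three ordinal requirements:

\emph{Merger monotonicity}: when a group of users joins the platform, each artist's share moves in the direction of the share she has within that group.

\emph{Audience monotonicity}: if, for every $v$, an artist has at least as many users as before who play her $v$ times or more, and nothing changes for the other artists, then her share does not fall.

\emph{Own total monotonicity}: if an artist has at least as many streams as before, and nothing changes for the other artists, then her share does not fall.

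\bigskip

Our main result (Theorem \ref{thm:main}) says that, with three or more artists, pro-rata rewards are characterized by \textit{merger monotonicity}, \textit{audience monotonicity} and \textit{single-user proportionality} (if there is only one user, shares are proportional to streams). The first axiom is weaker than additivity, and the third is weaker than pairwise homogeneity. The second follows from (a) and also from (b). The two earlier characterizations thus become special cases of one theorem, and anonymity turns from an assumption into a conclusion. A different proof is needed, because merger monotonicity and single-user proportionality admit rewards that no additive index generates (Example \ref{ex:log}). With two artists, the result holds if own total monotonicity takes the place of audience monotonicity.

Two more results strengthen part (b) in other directions. Theorem \ref{thm:qual} assumes no proportionality at all. With three or more artists, \textit{merger monotonicity}, \textit{own total monotonicity}, \textit{symmetry} and \textit{null artist} characterize pro-rata rewards. Theorem \ref{thm:graph} removes additivity and puts nothing in its place. It gives a necessary and sufficient condition on a problem for \textit{pairwise homogeneity} and \textit{total artist monotonicity} to force pro-rata rewards there. The condition holds, for instance, when the artists outside the top two jointly average at least one stream per user.

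Additivity also underlies the characterization of pro-rata in Berganti\~{n}os and Moreno-Ternero (2025) and the decomposable indices of Berganti\~{n}os and Moreno-Ternero (2026a). Two earlier characterizations of pro-rata avoid it. Gon\c{c}alves-Dosantos et al. (2025) require immunity to the pooling of subscriptions and to the merging of content providers. Ghosh et al. (2025), who also study a monotonicity axiom for payments, require neutrality and strong Sybil-proofness. In both papers the set of artists varies, and one of the axioms directly makes rewards depend on the matrix only through its row totals. Here the set of artists is fixed, and that dependence has to be derived.

Merger monotonicity adapts a familiar idea. It is a betweenness condition (Dekel, 1986), and a relative of consistency in voting (Smith, 1973; Young, 1975). It is also a coordinate-by-coordinate weakening of the concatenation axiom of Billot et al. (2005). Our passage from populations to a rational vector space follows the tradition of Smith and Young. We repeatedly combine the fact that shares add up to one with the invariance of an agent's share under changes in her own data, a device found in Young (1985) and de Clippel et al. (2008).

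Section 2 sets out the model and the axioms. Section 3 contains the two characterizations based on merger monotonicity. Section 4 treats the case in which no axiom links different sets of users, and Section 5 concludes.

\section{Streaming problems}

Fix a set of artists $N=\{1,\dots,n\}$ with $n\geq 2$. There are infinitely many potential users. A \textbf{profile} is a nonzero vector $x\in\mathbb{Z}_{\geq 0}^{N}$. We write $|x|$ for the sum of the entries of a vector, $x_{-i}$ for $x$ without its entry $i$, and $e^{i}$ for the $i$th unit vector. For $S\subseteq N$, let $X^{S}$ be the set of profiles that vanish outside $S$.

A \textbf{streaming problem} consists of a finite set $M$ of $m\geq 1$ users and a matrix $t=(t_{ij})_{i\in N,j\in M}$ whose columns are profiles. The entry $t_{ij}$ counts the streams of artist $i$ by user $j$. We denote the problem simply by $t$. Row $i$ is $t_{i.}$, its sum is $T_{i}$, and $T=(T_{i})_{i\in N}$. The sum of column $j$ is $T^{j}$. Two problems $t,t'$ are \emph{disjoint} if they have no user in common. In that case their \emph{merger} $t\oplus t'$ is the problem that has the columns of both.

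An \textbf{index} $I$ assigns to each problem a nonzero vector $I(t)\in\mathbb{R}_{\geq 0}^{N}$. Each user pays $1$, and artist $i$ receives the reward $m\,s_{i}(t)$, where
\[
s_{i}(t)=\frac{I_{i}(t)}{\sum_{k\in N}I_{k}(t)}
\]
is her \textbf{share}. The \textbf{pro-rata} index is $P_{i}(t)=T_{i}$, and its shares are $p_{i}(t)=T_{i}/|T|$. An index \textbf{yields pro-rata rewards} if $s(t)=p(t)$ at every problem.

Three other indices will serve for comparison. The \textbf{user-centric} index gives artist $i$ the score $\sum_{j}t_{ij}/T^{j}$. The \textbf{egalitarian} index gives her $m/n$. The \textbf{quadratic} index gives her $(\sum_{j}t_{ij}^{2})^{1/2}$.

\subsection{Monotonicity axioms}

We first recall two axioms of Berganti\~{n}os and Moreno-Ternero (2026b). In both, $t$ and $t'$ are arbitrary problems with the same users, and $i$ is an arbitrary artist.

\medskip
\textbf{Total artist monotonicity.} If $T_{i}\geq T'_{i}$ and $T_{k}=T'_{k}$ for all $k\neq i$, then $I_{i}(t)\geq I_{i}(t')$, and $I_{k}(t)\leq I_{k}(t')$ for all $k\neq i$.

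\medskip
\textbf{Reciprocal artist monotonicity.} If $t_{i.}=t'_{i.}$ and $t_{k.}\geq t'_{k.}$ for all $k\neq i$, then $I_{i}(t)\leq I_{i}(t')$, and $I_{k}(t)\geq I_{k}(t')$ for all $k\neq i$.

\medskip
Our next two axioms apply only when a single row changes, and they constrain only the share of the artist concerned. In both, $t$ and $t'$ have the same users and $t_{k.}=t'_{k.}$ for all $k\neq i$.

\medskip
\textbf{Own total monotonicity.} If $T_{i}\geq T'_{i}$, then $s_{i}(t)\geq s_{i}(t')$.

\medskip
\textbf{Audience monotonicity.} If $\#\{j:t_{ij}\geq v\}\geq\#\{j:t'_{ij}\geq v\}$ for every integer $v\geq 1$, then $s_{i}(t)\geq s_{i}(t')$.

\medskip
Audience monotonicity takes no position on whether one user with ten streams is worth more or less than ten users with one stream each.

The last axiom concerns the arrival of users. It prescribes the direction in which a share moves, but not the size of the move.

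\medskip
\textbf{Merger monotonicity.} For all disjoint $t,t'$ and all $i\in N$,
\[
\sgn\big(s_{i}(t\oplus t')-s_{i}(t)\big)=\sgn\big(s_{i}(t')-s_{i}(t)\big).
\]

Since $t$ and $t'$ can be interchanged, this says that $s_{i}(t\oplus t')$ lies strictly between $s_{i}(t)$ and $s_{i}(t')$ if they differ, and equals them if they agree.

\subsection{Extra axioms}

The following five axioms appear in Berganti\~{n}os and Moreno-Ternero (2026b).

\medskip
\textbf{Additivity.} If $t$ and $t'$ are disjoint, then $I(t\oplus t')=I(t)+I(t')$.

\textbf{Pairwise homogeneity.} If $t_{i.}=\lambda t_{k.}$ with $\lambda\geq 0$, then $I_{i}(t)=\lambda I_{k}(t)$.

\textbf{Symmetry.} If $t_{i.}=t_{k.}$, then $I_{i}(t)=I_{k}(t)$.

\textbf{Null artist.} If $T_{i}=0$, then $I_{i}(t)=0$.

\textbf{Anonymity on users.} Renaming the users by a bijection leaves $I(t)$ unchanged.

\medskip
We add the restriction of pairwise homogeneity to problems with one user.

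\medskip
\textbf{Single-user proportionality.} If $m=1$, then $s(t)=p(t)$.

\section{Characterizations of pro-rata rewards}

We begin by relating the new axioms to the earlier ones.

\begin{proposition}\label{prop:rel}
Let $I$ be an index.

$(a)$ Additivity implies merger monotonicity.

$(b)$ Pairwise homogeneity implies single-user proportionality, symmetry and null artist.

$(c)$ Total artist monotonicity implies own total monotonicity, which implies audience monotonicity.

$(d)$ If $n\geq 3$, reciprocal artist monotonicity and anonymity on users together imply audience monotonicity.
\end{proposition}

\begin{proof}
$(a)$ The vector $s(t\oplus t')$ is the average of $s(t)$ and $s(t')$ with weights proportional to $|I(t)|$ and $|I(t')|$, which are positive.

$(b)$ With one user, every row is a multiple of any nonzero row. For the other two axioms take $\lambda=1$ and $\lambda=0$.

$(c)$ If $I_{i}$ does not fall and no other score rises, then $s_{i}$ does not fall. For the second implication, note that $T_{i}=\sum_{v\geq 1}\#\{j:t_{ij}\geq v\}$.

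$(d)$ Fix $M$. Let $t$ arise from $t'$ by raising entries of row $i$, and let $i,k,l$ be distinct. Following Berganti\~{n}os and Moreno-Ternero (2026b), we apply the axiom twice. With $k$ as the unchanged artist it gives $I_{k}(t)\leq I_{k}(t')$. With $l$ in that role it gives $I_{k}(t)\geq I_{k}(t')$ and $I_{i}(t)\geq I_{i}(t')$. So raising a row does not lower its own score and leaves all other scores unchanged.

Two problems with the same row $k$ can both be raised, row by row, to their entrywise maximum. Hence each $I_{k}$ is a nondecreasing function of row $k$ alone. By anonymity, this function is invariant under permutations of the row. Under the premise of audience monotonicity, $t_{i.}$ dominates some permutation of $t'_{i.}$ entry by entry. Thus $I_{i}(t)\geq I_{i}(t')$ while the other scores agree, and $s_{i}(t)\geq s_{i}(t')$.
\end{proof}

The converse of $(a)$ fails even if scores may be rescaled problem by problem.

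\begin{example}\label{ex:log}
Let $n\geq 3$. Put $c_{0j}=0$ and $c_{ij}=(t_{1j}+\dots+t_{ij})/T^{j}$, and define
\[
I_{i}(t)=\log_{4}\frac{\sum_{j\in M}4^{c_{ij}}}{\sum_{j\in M}4^{c_{i-1,j}}}.
\]
The scores are nonnegative and add up to one, so they are the shares. Single-user proportionality holds. So does merger monotonicity, because the fraction for a merger is the mediant of the fractions for its two parts. Now take two users with profiles $e^{1}+e^{3}$ and $e^{2}$. Each of them alone gives artists $1$ and $3$ equal shares, and an additive index would preserve this equality in the merger. But $I_{1}=\log_{4}(3/2)$ and $I_{3}=\log_{4}(4/3)$. Hence no additive index yields the same rewards as $I$.
\end{example}

\subsection{Auxiliary results}

Throughout this subsection, $I$ satisfies merger monotonicity and audience monotonicity. We use these axioms only through two consequences.

\begin{itemize}
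\item[(M)] If $s_{i}\geq q$ in each of finitely many disjoint problems, then $s_{i}\geq q$ in their merger, strictly so if one of the inequalities is strict. The same holds for $\leq$. In particular, adding or removing a group of users in which $s_{i}=q$ does not affect the sign of $s_{i}-q$.
\item[(A)] If one problem arises from another by permuting the entries of row $i$, then $s_{i}$ is the same in both.
\end{itemize}

A \emph{population} $A$ is a nonempty finite multiset of profiles. Sums $A+B$ and multiples $rA$ are those of multisets, and sums over $x\in A$ count multiplicities. A \emph{realization} of $A$ is a problem whose columns form $A$. All realizations have the same totals $T(A)$ and the same pro-rata shares $p(A)$. As anonymity is not assumed, they might have different shares under $I$.

A \emph{level} is a rational number $q\in(0,1)$. A population is \emph{$(i,q)$-neutral} if $s_{i}=q$ at every one of its realizations. The first lemma shows that neutrality is a linear condition.

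\begin{lemma}\label{lem:lin}
For each artist $i$ and each level $q$, there are a rational vector space $V$ and maps $f:\mathbb{Z}_{\geq 0}\to V$ and $g:\mathbb{Z}_{\geq 0}^{N\setminus\{i\}}\to V$ with the following property. If $[x]=f(x_{i})+g(x_{-i})$, then a population $A$ is $(i,q)$-neutral if and only if $\sum_{x\in A}[x]=0$.
\end{lemma}

\begin{proof}
Let $W$ be the rational vector space with a basis vector $\alpha_{v}$ for each $v\in\mathbb{Z}_{\geq 0}$ and a basis vector $\beta_{y}$ for each $y\in\mathbb{Z}_{\geq 0}^{N\setminus\{i\}}$. Put $w(A)=\sum_{x\in A}(\alpha_{x_{i}}+\beta_{x_{-i}})$. Let $Z$ be the span of the vectors $w(A)$ with $A$ neutral. Set $V=W/Z$, and let $f(v)$ and $g(y)$ be the classes of $\alpha_{v}$ and $\beta_{y}$. The ``only if'' part holds by construction.

Suppose that $w(A)\in Z$. By (M), sums of neutral populations are neutral. Clearing denominators therefore gives $w(rA+B)=w(C)$, where $r\geq 1$ is an integer, $C$ is neutral, and $B$ is neutral or empty. The populations $rA+B$ and $C$ have the same multiset of entries $x_{i}$ and the same multiset of vectors $x_{-i}$. So every realization of $rA+B$ becomes a realization of $C$ after a permutation of row $i$. By (A), $rA+B$ is neutral. If $B$ is nonempty, any realization of $rA$ can be merged with a disjoint realization of $B$. Hence $rA$ is neutral by (M).

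Let $t$ realize $A$. Take $3r$ more realizations of $A$, disjoint from each other and from $t$. In some $r$ of them, $s_{i}-q$ has the same sign. Their merger realizes $rA$, so that sign is zero by (M). Merging $t$ with $r-1$ of them preserves the sign of $s_{i}(t)-q$ and produces a realization of $rA$. Thus $s_{i}(t)=q$.
\end{proof}

Given $(i,q)$, the \emph{excess} of a vector $x$ is $E(x)=x_{i}-q|x|$. A population has $p_{i}(A)=q$ exactly when $\sum_{x\in A}E(x)=0$. A set $Y$ of profiles is \emph{$(i,q)$-exact} if every population drawn from $Y$ with $p_{i}(A)=q$ is $(i,q)$-neutral.

\begin{lemma}\label{lem:rate}
If some $u\in V$ satisfies $[x]=E(x)u$ for all $x\in Y$, then $Y$ is $(i,q)$-exact. Conversely, if $Y$ is $(i,q)$-exact and $E$ takes both positive and negative values on $Y$, then there is a unique such $u$. We call it the \emph{rate} of $Y$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:lin}. For the second, let $x,x'\in Y$ with $E(x)>0>E(x')$. Choose positive integers $a,b$ with $aE(x)+bE(x')=0$. Exactness gives $a[x]+b[x']=0$, so $[x]/E(x)=[x']/E(x')$. As this holds for every such pair, the ratio is the same for all members of $Y$ with nonzero excess. If $x\in Y$ and $E(x)=0$, then $\{x\}$ is neutral and $[x]=0$.
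\end{proof}

The third lemma reduces our task to problems in which few artists are streamed.

\begin{lemma}\label{lem:red}
Suppose that $I$ also satisfies null artist. If $s=p$ at all problems in which at most two artists are streamed, then $I$ yields pro-rata rewards.
\end{lemma}

\begin{proof}
Fix $(i,q)$. For $k\neq i$, the set $X^{\{i,k\}}$ is $(i,q)$-exact. All these sets contain $e^{i}$, whose excess is nonzero, so they have a common rate $u$. Comparing $ve^{i}+e^{k}$ with $e^{k}$ gives $f(v)-f(0)=(1-q)vu$. Therefore $[x]-E(x)u$ depends only on $x_{-i}$. Call $x$ \emph{regular for $i$} if this difference vanishes at every level $q$.

Let $\nu_{i}(x)$ be the number of positive entries of $x_{-i}$. We show by induction on $\nu_{i}(x)$, for all artists at once, that $x$ is regular for $i$. If $\nu_{i}(x)\leq 1$, then $x$ lies in some $X^{\{i,k\}}$ and there is nothing to prove.

Let $\nu_{i}(x)\geq 2$. We may assume that $x_{i}=0$. Given a level $q$, choose positive integers $a,b$ such that $A=a\{x\}+b\{e^{i}\}$ has $p_{i}(A)=q$. If $x_{k}>0$, then $\nu_{k}(x)=\nu_{i}(x)-1$ and $\nu_{k}(e^{i})=1$, so both profiles are regular for $k$. Since $p_{k}(A)$ is a level, Lemma \ref{lem:rate} gives $s_{k}=p_{k}(A)$ at every realization of $A$. The remaining artists other than $i$ receive nothing. Shares add up to one, so $A$ is $(i,q)$-neutral. Thus
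\[
a[x]=-b[e^{i}]=-bE(e^{i})u=aE(x)u,
\]
which completes the induction.

By Lemma \ref{lem:rate}, $s_{i}(t)=p_{i}(t)$ whenever $0<p_{i}(t)<1$. Null artist covers the other cases.
\end{proof}

\subsection{Audience monotonicity}

We can now prove the main result.

\begin{theorem}\label{thm:main}
$(a)$ Let $n\geq 3$. An index satisfies merger monotonicity, single-user proportionality and audience monotonicity if and only if it yields pro-rata rewards.

$(b)$ Let $n\geq 2$. An index satisfies merger monotonicity, single-user proportionality and own total monotonicity if and only if it yields pro-rata rewards.
\end{theorem}

The difficulty in $(a)$ is that streams are integers. A single user who gives an artist exactly the fraction $q$ must meet divisibility conditions, so single-user proportionality says nothing directly about most values of $f$ and $g$. We start at the level $1/2$, where these conditions are mildest, and then pass information from one artist to another.

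\begin{proof}
The pro-rata index satisfies the axioms by Proposition \ref{prop:rel}. As the axioms involve only shares, so does every index that yields pro-rata rewards. We turn to the converse. In both parts, single-user proportionality and (M) imply null artist.

\medskip
$(a)$ Fix any three artists and label them $S=\{1,2,3\}$. By Lemma \ref{lem:red}, it suffices to prove that $X^{S}$ is $(i,q)$-exact for all $i\in S$ and all levels $q$. From now on all profiles lie in $X^{S}$ and are written as triples, so $s_{1}+s_{2}+s_{3}=1$. Every step below holds for every labeling of $S$.

Let $X^{\circ}$ be the set of profiles whose three entries are at least $2$. Call $Y\subseteq X^{S}$ \emph{rich} if it contains a positive multiple of each triple of positive integers. The set $X^{\circ}$ is rich. The excess takes both signs on a rich set, so a rich exact set has a rate.

\medskip
\emph{Step 1. Let $q_{1},q_{2},q_{3}$ be levels with sum one. If a rich set $Y$ is $(2,q_{2})$-exact and $(3,q_{3})$-exact, then it is $(1,q_{1})$-exact.}

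Let $A$ be drawn from $Y$ with $p_{1}(A)=q_{1}$. For a suitable large integer $R$, the vector $z=R(q_{1},q_{2},q_{3})-T(A)$ has positive integer entries, and $z_{1}/|z|=q_{1}$. Choose positive integers $a,b$ with $z'=(a/b)z\in Y$. The population $aA+b\{z'\}$ has totals $aR(q_{1},q_{2},q_{3})$. At each of its realizations $s_{2}=q_{2}$ and $s_{3}=q_{3}$, so it is $(1,q_{1})$-neutral. So is $\{z'\}$, by single-user proportionality. By Lemma \ref{lem:lin}, $A$ is $(1,q_{1})$-neutral.

\medskip
\emph{Step 2. The set $X^{\circ}$ is $(1,1/2)$-exact.}

Let $r,r'$ be positive integers, and take any two users, with profiles $(2r,r,r)$ and $(2r',r',r')$. For $C\subseteq S$, let $t^{C}$ be the problem obtained by exchanging the two entries of each row in $C$. Single-user proportionality and (M) give $s(t^{\varnothing})=s(t^{123})=(1/2,1/4,1/4)$. By (A),
\[
s_{2}(t^{2})=s_{3}(t^{3})=\tfrac14,\quad s_{1}(t^{23})=\tfrac12,\quad s_{3}(t^{2})=s_{3}(t^{23}),\quad s_{2}(t^{3})=s_{2}(t^{23}).
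\]
Substituting in $|s(t^{2})|+|s(t^{3})|-|s(t^{23})|=1$, we get
\begin{equation}\label{eq:half}
s_{1}(t^{2})+s_{1}(t^{3})=1.
\end{equation}

Now consider any problem in which a user $j$ has profile $(v,y)$, where $y$ is a nonzero pair, and let $y'$ be a pair with $|y'|=|y|$. Add a new user with profile $(|y|,y')$. Exchange the entries of these two users in row $1$. Then remove $j$, whose profile has become $(|y|,y)$. By single-user proportionality, (M) and (A), none of these operations affects the sign of $s_{1}-1/2$. Their net effect is to replace $j$ by a new user with profile $(v,y')$.

Two such replacements turn each of $t^{2}$ and $t^{3}$ into one and the same problem, with profiles $(2r,r,r')$ and $(2r',r,r')$. So $s_{1}(t^{2})-1/2$ and $s_{1}(t^{3})-1/2$ have the same sign, and by \eqref{eq:half} both are zero. The two users were arbitrary, so $\{(2r,r',r),(2r',r,r')\}$ is $(1,1/2)$-neutral.

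Single-user proportionality gives $g(y)=-f(|y|)$ for $y\neq 0$. Lemma \ref{lem:lin} therefore yields
\[
f(2r)+f(2r')=2f(r+r')\qquad\text{for all }r,r'\geq 1.
\]
Taking $r'=r+2$ shows that $f$ is affine on the positive even integers. Taking $r'=r+1$ extends this to all integers $v\geq 2$. Let $d\in V$ be the slope. For $x\in X^{\circ}$ we obtain $[x]=f(x_{1})-f(x_{2}+x_{3})=2E(x)d$, and Lemma \ref{lem:rate} applies.

\medskip
\emph{Step 3. Let $q_{1},q_{2},q_{3}$ be levels with sum one. If $X^{\circ}$ is $(1,q_{1})$-exact, then it is $(2,q_{2})$-exact.}

In this step, ``exact for $k$'' means $(k,q_{k})$-exact, and $f_{k},g_{k},[\cdot]_{k},E_{k}$ refer to $(k,q_{k})$. For $k\in\{2,3\}$, write $q_{k}=a_{k}/(a_{k}+b_{k})$ with $a_{k},b_{k}$ coprime positive integers. Let $K=\{4,5,6,\dots\}$ and
\[
Y'_{k}=\{x\in X^{\circ}:|x_{-k}|\in b_{k}K\},\qquad Y_{k}=\{x\in Y'_{k}:x_{k}\in a_{k}K\}.
\]
The set $Y_{2}\cap Y_{3}$ is rich, as one sees by multiplying any positive triple by $4a_{2}b_{2}a_{3}b_{3}$. So all four sets are rich. They are exact for $1$, being subsets of $X^{\circ}$.

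\smallskip
(i) \emph{$Y_{3}$ is exact for $3$, and $Y_{2}$ is exact for $2$.} Put $F(r)=f_{3}(a_{3}r)$. By single-user proportionality, $g_{3}(x_{1},x_{2})=-F(r)$ whenever $x_{1}+x_{2}=b_{3}r$ with $r$ a positive integer. For an integer $\rho\geq 2$, let
\[
x=\big(b_{3}\rho,\;2b_{3},\;a_{3}(\rho+2)\big),\qquad x'=\big(b_{3}(\rho+1),\;3b_{3},\;a_{3}(\rho+4)\big),
\]
and choose $R$ so that $z=R(q_{1},q_{2},q_{3})-x-x'$ belongs to $X^{\circ}$. Each of $x,x',z$ gives artist $3$ the fraction $q_{3}$ of its streams. At a realization of $\{x,x',z\}$ we thus have $s_{3}=q_{3}$ by (M), and $s_{1}=q_{1}$ by hypothesis. Hence $s_{2}=q_{2}$.

Exchange the entries $2b_{3}$ and $3b_{3}$ of the first two users in row $2$. Afterwards $s_{2}=q_{2}$ by (A), and $s_{1}=q_{1}$ by hypothesis. So the new population is $(3,q_{3})$-neutral. In both modified profiles the first two entries add up to $b_{3}(\rho+3)$. Since $[z]_{3}=0$, Lemma \ref{lem:lin} gives
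\[
F(\rho+2)+F(\rho+4)=2F(\rho+3).
\]
Thus $F$ is affine on $K$, say with slope $d$. If $y\in Y_{3}$ has $y_{3}=a_{3}r$ and $y_{1}+y_{2}=b_{3}r'$, then
\[
[y]_{3}=(r-r')d\qquad\text{and}\qquad E_{3}(y)=(r-r')\frac{a_{3}b_{3}}{a_{3}+b_{3}}.
\]
By Lemma \ref{lem:rate}, $Y_{3}$ is exact for $3$. Interchanging artists $2$ and $3$ gives the other claim.

\smallskip
(ii) \emph{$Y'_{2}$ is exact for $2$, and $Y'_{3}$ is exact for $3$.} By (i) and Step 1, $Y_{3}$ is exact for $2$. As $Y_{2}\cap Y_{3}$ is rich, $Y_{2}$ and $Y_{3}$ have the same rate $u$ for $(2,q_{2})$.

Let $v\geq 2$. Since $a_{3}$ and $b_{3}$ are coprime, there are integers $\alpha,\beta$ with $a_{3}\alpha+b_{3}\beta=v$. For a large integer $L$, put
\[
x_{1}=b_{3}(\beta+b_{2}L)-v,\qquad x_{3}=a_{3}(\alpha+b_{2}L).
\]
Then $x_{1}+x_{3}=b_{2}(a_{3}+b_{3})L$. So $(x_{1},v,x_{3})\in Y_{3}$ and $(x_{1},4a_{2},x_{3})\in Y_{2}$. Subtracting the identities $[\cdot]_{2}=E_{2}(\cdot)u$ for these two profiles gives
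\[
f_{2}(v)-f_{2}(4a_{2})=(1-q_{2})(v-4a_{2})u.
\]
Consequently,
\begin{equation}\label{eq:free}
\text{on }X^{\circ},\text{ the difference }[x]_{2}-E_{2}(x)u\text{ does not depend on }x_{2}.
\end{equation}
Each member of $Y'_{2}$ agrees outside its second entry with a member of $Y_{2}$. So the difference vanishes on $Y'_{2}$, which is therefore exact for $2$. The other claim is symmetric.

\smallskip
(iii) By (ii) and Step 1, $Y'_{3}$ is exact for $2$. It contains $Y_{3}$, so its rate is $u$. Each $x\in X^{\circ}$ can be moved into $Y'_{3}$ by raising $x_{2}$. By \eqref{eq:free}, $[x]_{2}=E_{2}(x)u$ on all of $X^{\circ}$. This proves Step 3.

\medskip
Steps 2 and 3 show that $X^{\circ}$ is $(i,q)$-exact for every $i\in S$ and every level $q<1/2$. For an arbitrary level $q$, apply Step 3 again with $q_{2}=q$ and $q_{1}<\min\{1/2,1-q\}$. Thus $X^{\circ}$ is $(i,q)$-exact for all $i\in S$ and all levels $q$.

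\medskip
\emph{Step 4. The set $X^{S}$ is $(i,q)$-exact for all $i\in S$ and all levels $q$.}

Let $q_{1},q_{2},q_{3}$ be any levels with sum one, and write $q_{i}=a_{i}/(a_{i}+b_{i})$ as before. Let $u_{i}$ be the rate of $X^{\circ}$ for $(i,q_{i})$, and put $D_{i}(x)=[x]_{i}-E_{i}(x)u_{i}$. We must show that each $D_{i}$ vanishes on $X^{S}$. Step 1 and Lemma \ref{lem:rate}, applied to the rich set $X^{\circ}\cup\{x\}$, show that
\begin{equation}\label{eq:third}
\text{if two of }D_{1}(x),D_{2}(x),D_{3}(x)\text{ vanish, then so does the third.}
\end{equation}

The entry $x_{i}$ enters $D_{i}(x)$ only through the summand $h_{i}(x_{i})$, where $h_{i}(v)=f_{i}(v)-(1-q_{i})vu_{i}$. Since $D_{i}$ vanishes on $X^{\circ}$, the function $h_{i}$ is constant for $v\geq 2$. By single-user proportionality, $D_{i}(x)=0$ if $x_{i}=a_{i}r$ and $|x_{-i}|=b_{i}r$. It follows that $D_{i}(x)=0$ whenever $x_{i}\geq 2$ and $|x_{-i}|=b_{i}r$ for an integer $r\geq 2$.

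Let $v\in\{0,1\}$. Choose large $x_{2},x_{3}$ such that $b_{2}$ divides $v+x_{3}$ and $b_{3}$ divides $v+x_{2}$. Then $D_{2}$ and $D_{3}$ vanish at $(v,x_{2},x_{3})$, and so does $D_{1}$ by \eqref{eq:third}. As $D_{1}(2,x_{2},x_{3})=0$ too, $h_{1}(v)=h_{1}(2)$. The same holds for the other two artists. Hence $D_{i}(x)$ depends only on $x_{-i}$. It vanishes if both entries of $x_{-i}$ are at least $2$, and also if $|x_{-i}|$ is a positive multiple of $b_{i}$.

Next, let $x_{3}\geq 2$ and let $x_{2}$ be arbitrary. Choose $x_{1}\geq 2$ such that $b_{3}$ divides $x_{1}+x_{2}$. Then $D_{2}(x)=D_{3}(x)=0$, so $D_{1}(x)=0$. After relabeling, $D_{i}(x)=0$ as soon as one entry of $x_{-i}$ is at least $2$.

Finally, for arbitrary $x_{2}$ and $x_{3}$, both $D_{2}$ and $D_{3}$ now vanish at $(2,x_{2},x_{3})$. By \eqref{eq:third}, so does $D_{1}$. Since $D_{1}$ does not depend on the first entry, it vanishes on $X^{S}$. This proves Step 4, and with it part $(a)$.

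\medskip
$(b)$ For $n\geq 3$, use part $(a)$ and Proposition \ref{prop:rel}$(c)$. Let $n=2$. By null artist we may assume that $T_{1},T_{2}>0$. Add to $t$ one user with profile $mT$. The enlarged problem has $m+1$ users and totals $(m+1)T$. Replace its first row by $(T_{1},\dots,T_{1})$, and then its second row by $(T_{2},\dots,T_{2})$. Each replacement yields a problem. It preserves one share by own total monotonicity, and hence both. All users now have profile $T$, so the shares are $p(t)$ by single-user proportionality and (M). The added user alone also gives the shares $p(t)$. By (M), $s(t)=p(t)$.
\end{proof}

Axioms on shares cannot determine the scale of an index. Fixing the scale is the only task left for additivity.

\begin{corollary}\label{cor:add}
Let $I$ be additive and satisfy single-user proportionality. Suppose that $n\geq 3$ and $I$ satisfies audience monotonicity, or that $n\geq 2$ and $I$ satisfies own total monotonicity. Then $I=\lambda P$ for some constant $\lambda>0$.
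\end{corollary}

\begin{proof}
By Proposition \ref{prop:rel}$(a)$ and Theorem \ref{thm:main}, $I$ yields pro-rata rewards. At the problem with the single user $j$ and profile $x$, it therefore equals $\lambda(j,x)x$ for some $\lambda(j,x)>0$. Let $j\neq j'$, and let $x,x'$ be linearly independent. By additivity, $\lambda(j,x)x+\lambda(j',x')x'$ is a multiple of $x+x'$, so $\lambda(j,x)=\lambda(j',x')$. Any two user--profile pairs can be compared in this way with a common third pair. So $\lambda$ is constant, and additivity gives $I=\lambda P$.
\end{proof}

In view of Proposition \ref{prop:rel}, the corollary contains Theorem 1 of Berganti\~{n}os and Moreno-Ternero (2026b): its part (a) for $n\geq 3$, and its part (b) for $n\geq 2$.

\begin{remark}
No axiom can be dropped from Theorem \ref{thm:main}$(a)$. Each of the following indices satisfies two of the axioms and does not yield pro-rata rewards.

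The quadratic index satisfies single-user proportionality and audience monotonicity.

The egalitarian index satisfies merger monotonicity and audience monotonicity.

The user-centric index satisfies merger monotonicity and single-user proportionality.
\end{remark}

\begin{remark}\label{rem:two}
Theorem \ref{thm:main}$(a)$ fails for $n=2$. In that case the share of artist $i$ under the quadratic index is a strictly increasing function of her share under the additive index $\sum_{j}t_{ij}^{2}$. So the quadratic index satisfies all three axioms. Part (a) of the earlier theorem needs $n\geq 3$ as well. With two artists, the user-centric index satisfies reciprocal artist monotonicity, along with additivity, pairwise homogeneity and anonymity on users.
\end{remark}

\subsection{Own total monotonicity}

Single-user proportionality still prescribes numerical ratios. Under own total monotonicity, those ratios can be derived from the cases $\lambda=0$ and $\lambda=1$ of pairwise homogeneity.

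\begin{theorem}\label{thm:qual}
Let $n\geq 3$. An index satisfies merger monotonicity, own total monotonicity, symmetry and null artist if and only if it yields pro-rata rewards.
\end{theorem}

\begin{proof}
The four axioms depend only on shares, and the pro-rata index satisfies them. Conversely, let $I$ satisfy them. By Proposition \ref{prop:rel}$(c)$, Lemmas \ref{lem:lin}--\ref{lem:red} apply. Own total monotonicity also gives:
\begin{itemize}
\item[(O)] If two problems differ only in row $i$, and that row has the same total in both, then $s_{i}$ is the same in both.
\end{itemize}

Fix any three artists $S=\{1,2,3\}$. By Lemma \ref{lem:red}, we need only consider problems whose profiles lie in $X^{S}$. Call a rational $q\in[0,1)$ \emph{safe} if $p_{i}(t)=q$ implies $s_{i}(t)=q$, for each such problem and each $i\in S$. Call a rational probability vector $\pi$ on $S$ \emph{settled} if $p(t)=\pi$ implies $s(t)=\pi$. By null artist, $0$ is safe.

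\medskip
\emph{Step 1. If $q$ is safe, then $\pi=(q,\frac{1-q}{2},\frac{1-q}{2})$ and its permutations are settled.}

Let $p(t)=\pi$, and suppose first that $T_{2}\geq m$. All problems with these totals have $s_{1}=q$. So, by (O), redistributing row $2$ or row $3$ changes none of the three shares. Replace row $2$ by a row with positive entries and total $T_{2}$, and then replace row $3$ by that same row. Symmetry gives $s(t)=\pi$.

In general, add a user with profile $mT$. The case just treated covers both the enlarged problem and the problem formed by the new user alone. By (M), $s(t)=\pi$. The permutations of $\pi$ are handled in the same way.

\medskip
\emph{Step 2. The level $1/2$ is safe.}

We argue for artist $1$. By Step 1 with $q=0$, the sets $X^{\{1,2\}}$ and $X^{\{1,3\}}$ are $(1,1/2)$-exact. As in the first paragraph of the proof of Lemma \ref{lem:red}, they have a common rate $u$, and $[x]-E(x)u$ depends only on $(x_{2},x_{3})$. Denote this difference by $D(x_{2},x_{3})$. It vanishes if $x_{2}=0$ or $x_{3}=0$. We show that it always vanishes.

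Fix an integer $a\geq 2$, any three users, and a first row with positive entries and total $2a$. For rows $\eta,\zeta$ with total $a$ each, let $\Phi(\eta,\zeta)$ be the share of artist $1$ when rows $2$ and $3$ are $\eta$ and $\zeta$. Put $\varphi(\eta)=\Phi(\eta,\eta)$. By (O) and symmetry, artists $2$ and $3$ receive the shares $(1-\varphi(\zeta))/2$ and $(1-\varphi(\eta))/2$. Hence
\[
\Phi(\eta,\zeta)=\frac{\varphi(\eta)+\varphi(\zeta)}{2}.
\]
If $\eta$ and $\zeta$ have disjoint supports, then $D$ vanishes at every column, and $\Phi(\eta,\zeta)=1/2$ by Lemma \ref{lem:rate}. Applied to the three pairs among $(a,0,0)$, $(0,a,0)$ and $(0,0,a)$, this gives $\varphi=1/2$ at each of these rows. Applied to $(y,a-y,0)$ and $(0,0,a)$, it then gives $\varphi(y,a-y,0)=1/2$ for $0\leq y\leq a$. Therefore
\[
\Phi\big((y,a-y,0),(z,a-z,0)\big)=\tfrac12\qquad\text{for }0\leq y,z\leq a.
\]
The users were arbitrary and the total excess is zero, so Lemma \ref{lem:lin} gives
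\[
D(y,z)+D(a-y,a-z)=0.
\]
If $\max\{y,z\}\geq 2$, take $a=\max\{y,z\}$. The second term vanishes, so $D(y,z)=0$. Taking $a=2$ and $y=z=1$ gives $D(1,1)=0$. By Lemma \ref{lem:rate}, $X^{S}$ is $(1,1/2)$-exact.

\medskip
\emph{Step 3. Let $\pi\neq\pi'$ be settled vectors with positive entries and $\pi_{i}=\pi'_{i}=q$. Then $X^{S}$ is $(i,q)$-exact.}

Given $x,x'\in X^{S}$, choose $R$ so that $z=R\pi-x-x'$ is a profile. Both $\{x,x',z\}$ and $\{x+x',z\}$ are $(i,q)$-neutral, so $[x+x']=[x]+[x']$. Hence $[\cdot]$ agrees on $X^{S}$ with a linear map $\mathbb{Q}^{3}\to V$. This map vanishes at $\pi$ and $\pi'$, which span the plane $E=0$. Lemma \ref{lem:lin} gives the claim.

\medskip
\emph{Step 4. Every dyadic level is safe.}

We have two rules. First, if $q\neq 1/3$ is a safe level, then so is $h=(1-q)/2$. Indeed, $(h,q,h)$ and $(h,h,q)$ are distinct and settled by Step 1, so Step 3 applies to artist $1$. The other artists are treated alike. Second, if $q\neq q'$ are safe levels and $h=1-q-q'>0$, then $h$ is safe. Here $(h,q,q')$ and $(h,q',q)$ are settled because shares add up to one, and Step 3 applies again.

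Suppose that all multiples of $2^{-r}$ in $(0,1/2]$ are safe. This holds for $r=1$ by Step 2. The first rule gives all multiples of $2^{-r-1}$ in $[1/4,1/2)$. The second, with $q'=1/2$, then gives those in $(0,1/4]$. By induction, all dyadic levels up to $1/2$ are safe. For a dyadic level $h>1/2$, apply the second rule to $(1-h)/4$ and $3(1-h)/4$.

\medskip
\emph{Step 5. We have $s=p$.}

Let $A$ be a population drawn from $X^{S}$, let $i\in S$, and let $q>p_{i}(A)$ be a dyadic level. Choose positive integers $a,b$ such that $aA+b\{e^{i}\}$ has $p_{i}=q$. By Step 4, this population is $(i,q)$-neutral.

Given two realizations $t,t'$ of $A$, take a realization $t''$ of $(a-1)A+b\{e^{i}\}$ disjoint from both. Then $s_{i}(t\oplus t'')=s_{i}(t'\oplus t'')=q$. By (M), both $s_{i}(t)-q$ and $s_{i}(t')-q$ have the sign of $q-s_{i}(t'')$. So $s_{i}-q$ has the same sign at all realizations of $A$. By null artist, a user with profile $e^{i}$ gives artist $i$ the share $1$. If the common sign were nonnegative, (M) would give $s_{i}>q$ at the realizations of $aA+b\{e^{i}\}$, a contradiction. Hence $s_{i}(t)<q$.

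The dyadic levels are dense, so $s_{i}(t)\leq p_{i}(t)$ for each $i\in S$ (trivially so if $p_{i}(t)=1$). Both sides add up to one over $S$, so equality holds.
\end{proof}

\begin{remark}
No axiom can be dropped from Theorem \ref{thm:qual}. The index $T_{i}^{2}$ violates only merger monotonicity. The user-centric index violates only own total monotonicity. The index $w_{i}T_{i}$, with distinct positive weights, violates only symmetry. The egalitarian index violates only null artist.

The restriction $n\geq 3$ is needed, since for $n=2$ the index $T_{i}^{2}$ satisfies all four axioms. Nor can own total monotonicity be weakened to audience monotonicity. The index $\#\{j:t_{ij}>0\}$ satisfies the latter, together with the other three axioms.
\end{remark}

\section{Pro-rata rewards for a fixed set of users}

We now return to pairwise homogeneity and total artist monotonicity, and impose nothing else. These axioms never compare different sets of users. Whether they determine the rewards at a problem depends on an arithmetic condition, which arises because every user must stream something.

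For a problem $t$, let $G(t)$ be the graph whose vertices are the artists with $T_{i}>0$, and in which distinct $i$ and $k$ are adjacent when
\begin{equation}\label{eq:edge}
\gcd(T_{i},T_{k})+\sum_{l\neq i,k}T_{l}\geq m.
\end{equation}

\begin{theorem}\label{thm:graph}
Let $n\geq 2$ and let $t$ be a problem. The equality $s(t)=p(t)$ holds for every index satisfying pairwise homogeneity and total artist monotonicity if and only if $G(t)$ is connected. In particular, it holds if the artists other than the two most streamed have at least $m-1$ streams altogether.
\end{theorem}

\begin{proof}
We first claim that $i$ and $k$ are adjacent if and only if some problem with the same users and totals as $t$ has proportional rows $i$ and $k$. Let $d=\gcd(T_{i},T_{k})$. Suppose that \eqref{eq:edge} holds. Cut the streams of $i$ and $k$ into $d$ bundles $(T_{i}/d,T_{k}/d)$, and treat every other stream as a bundle of its own. There are at least $m$ bundles, so they can be handed out with no user left empty. The resulting rows $i$ and $k$ are proportional. Conversely, if the two rows are proportional, each user's pair of entries is an integer multiple of $(T_{i}/d,T_{k}/d)$. At most $d$ users then stream $i$ or $k$. Every other user needs a stream of some other artist, which gives \eqref{eq:edge}.

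Suppose that $G(t)$ is connected and that $I$ satisfies the two axioms. Total artist monotonicity, applied in both directions, shows that problems with the same users and totals have the same scores. By the claim and pairwise homogeneity, $I_{i}(t)/T_{i}=I_{k}(t)/T_{k}$ along every edge, and hence for all streamed artists. The other artists have score zero. Thus $s(t)=p(t)$.

Suppose instead that $G(t)$ is disconnected, and let $C$ be one of its components. Given $\delta>0$, define $I=p$, except that at the problems with the same users and totals as $t$ we put $I_{i}=(1+\delta)p_{i}$ for $i\in C$. Then $s(t)\neq p(t)$. At the modified problems, the claim shows that nonzero proportional rows belong to the same component. Zero rows always have score zero. So $I$ satisfies pairwise homogeneity.

For a given set of users, $I$ is a function of the totals. Total artist monotonicity thus reduces to the inequalities that compare a feasible vector of totals $T'$ with $T'+e^{k}$, for $k\in N$. All of them hold for $p$. Only finitely many involve a modified score. These are strict for $p$, because $0<T_{i}<|T|$ for $i\in C$. They therefore hold for $I$ when $\delta$ is small.

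Finally, under the condition in the last sentence of the statement, \eqref{eq:edge} holds for every pair of vertices.
\end{proof}

For instance, with two users whose profiles are $e^{1}$ and $2e^{2}$, the graph is disconnected. As far as rewards are concerned, such sparse problems are the only ones at which additivity matters in part (b) of the earlier theorem.

\section{Conclusions}

The case for pro-rata made by Berganti\~{n}os and Moreno-Ternero (2026b) does not depend on additive scores. With three or more artists, it is enough that shares respond in the right direction to new users and to better audiences, and that a lone user's fee is divided proportionally. The user-centric method meets the first and last of these requirements. Its disagreement with pro-rata can thus be traced to property (A), which is all that our proof uses of audience monotonicity. The question is whether an artist's reward may depend on which users supply her streams, once the distribution of those streams is given.

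Our arguments use the strictness in merger monotonicity to remove groups of users from a problem. We do not know whether Theorems \ref{thm:main} and \ref{thm:qual} remain true if the share in a merger is only required to lie weakly between the shares in its parts.

\end{document}
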